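\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{float}
\usepackage[square,comma,numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{cor}{Corollary}
\newtheorem{example}{Example}
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\col}[2]{#1_{\bullet #2}}
\newcommand{\row}[2]{#1_{#2\bullet}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Recovering Every Low-Rank Matrix from Row-and-Column Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear measurements of an $n\times n$ matrix that each see only one row or only one column. Known stability guarantees for such measurements cover one fixed matrix, or require incoherence. We determine the cost of recovering \emph{every} matrix of rank $r$ from a single design. Our first result is a restricted isometry property, in the norm that adds up the lengths of all rows and all columns. It holds with $O(n(r+\log n))$ measurements, and this order is optimal. We then give a polynomial-time algorithm that stably recovers every rank-$r$ matrix from $O(nr\log^4 n)$ measurements, with no assumption on coherence, conditioning or noise. In contrast, nuclear norm minimization needs $\Omega(n^{3/2}r^{1/2})$ measurements for every row-and-column design, and this order is attained when $r\ge\log n$. Restricting measurements to rows and columns therefore costs only logarithmic factors for efficient recovery, but a factor $\sqrt{n/r}$ for the standard convex relaxation.
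\end{abstract}

\noindent\textbf{Keywords:} low-rank matrix recovery, row and column measurements, restricted isometry, uniform recovery, nuclear norm

\section{Introduction}

Low-rank matrix recovery asks for a matrix $X\in\R^{n\times n}$ of rank at most $r$, given $b=\A(X)+z$. Here $\A:\R^{n\times n}\to\R^d$ is a known linear map and $z$ is noise. The basic theorem of the subject concerns dense Gaussian maps. With $d=O(nr)$, such a map is a near-isometry on low-rank matrices, and nuclear norm minimization recovers all of them stably \cite{rfp,cp}. This guarantee is \emph{uniform}: the design is drawn once, and $X$ and $z$ may be chosen afterwards with full knowledge of it.

A dense measurement needs access to the whole matrix. Wagner and Zuk \cite{wz} proposed to confine each measurement to one row or one column, which suits data held user by user or collected experiment by experiment. They showed that a fixed matrix can be recovered stably from $O(nr)$ such measurements. They also noted that the usual restricted isometry property (RIP) and nuclear norm minimization both fail for their designs, and suggested looking at other matrix norms. This leaves a basic question: how much of the uniform theory survives when measurements are confined to rows and columns?

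We answer this question for the whole class of row-and-column designs. Table \ref{tab} lists the results. There are three main ones.
\begin{enumerate}
\item[(i)] A restricted isometry property does hold, once the Frobenius norm is replaced by the sum of the row lengths and column lengths. The number of measurements it requires is $\Theta(n(r+\log n))$.
\item[(ii)] Uniform stable recovery is possible in polynomial time with $O(nr\log^4n)$ measurements.
\item[(iii)] Nuclear norm minimization fails for \emph{every} row-and-column design with fewer than $n^{3/2}r^{1/2}/64$ measurements. This order is sharp for $r\ge\log n$.
\end{enumerate}
To our knowledge, these are the first stability guarantees for row-and-column measurements that hold for all rank-$r$ matrices at once with $o(n^2)$ measurements. We also record the noiseless threshold, which follows from a theorem of Forbes and Shpilka \cite{fs} by a change of basis.

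\begin{table}[H]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
Goal, for all $X$ of rank $\le r$ & Sufficient $d$ & Necessary $d$ & Theorem\\ \hline
Exact recovery, no noise & $4r(n-r)$ & $4r(n-r)$ over $\mathbb C$ & \ref{thm:exact}\\
Restricted isometry & $O(n(r+\log n))$ & $\Omega(n(r+\log n))$ & \ref{thm:rip}, \ref{thm:riplower}\\
Stable, polynomial time & $O(nr\log^4n)$ & $nr$ & \ref{thm:alg}\\
Nuclear norm minimization & $O(n^{3/2}\sqrt{r+\log n})$ & $\Omega(n^{3/2}\sqrt r)$ & \ref{thm:nuclear}\\ \hline
\end{tabular}
\caption{Number of row-and-column measurements needed for uniform recovery. The lower bounds hold for all row-and-column designs.\label{tab}}
\end{table}

\subsection{Prior Work}

For unrestricted measurements, $O(nr)$ Gaussian measurements give uniform stable recovery by nuclear norm minimization \cite{cp}. So do $O(nr)$ Gaussian rank-one projections \cite{cz}. Each of these measurements involves all $n^2$ entries. Without noise, $4r(n-r)$ generic measurements determine every rank-$r$ matrix \cite{enp}, and \cite{fs} gives an explicit design of that size with an algebraic decoder. At the other extreme, matrix completion reads single entries \cite{cr}. Its optimal rate $O(\mu nr\log n)$ is now known \cite{hariri,yan}, but it depends on the coherence $\mu$, and a design that omits an entry cannot recover every matrix.

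The Gaussian design of \cite{wz} applies one sketch to all columns and another to all rows. The same pair of sketches is analyzed in \cite{fcrp,cw,tyuc}, and with noise in \cite{msz}. These results treat a matrix fixed before the sketches are drawn. Example \ref{ex:grc} below shows that they cannot be made uniform.

A second line of work applies an independent sketch to each column \cite{sljr,lsjr,nv}. It obtains efficient recovery when the matrix is spread over its columns, and some assumption of this kind is unavoidable there. A similar dependence on coherence appears in the RIP for block diagonal matrices \cite{eyrw}. We apply independent sketches to the columns and also to the rows, and show that each side compensates for the failures of the other.

Several of our ingredients come from elsewhere. Changing the norm to rescue the RIP for sparse measurement matrices is the idea of \cite{bgiks}. Our norm is the one in Littlewood's mixed-norm inequality \cite{littlewood}. Placing a sparse-recovery matrix inside a low-rank sketch is due to \cite{br,ivw}. Our rank reduction uses the convex relaxation of subspace fitting from \cite{dtv,lmtz}. The probabilistic tools are those of \cite{schechtman,talagrand,lmpv}.

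\section{Preliminaries and Notations}\label{sec:prelim}

We take $n\ge2$ and $1\le r\le n$. Our upper bounds extend to rectangular matrices by padding with zeros. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\log$ for the natural logarithm, $x_+=\max(x,0)$, and
\[
L=\lfloor\log_2n\rfloor+1 .
\]
The Euclidean norm of a vector is $\|\cdot\|$. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. The $i$-th row and $j$-th column of $X$ are $\row Xi$ and $\col Xj$, and $X_{(r)}$ is its rank-$r$ truncated singular value decomposition. Put
\[
\|X\|_C=\sum_j\|\col Xj\|,\qquad \|X\|_R=\sum_i\|\row Xi\|,\qquad \|X\|_{RC}=\|X\|_R+\|X\|_C .
\]
Thus $\|X-\hat X\|_{RC}/(2n)$ is the average Euclidean error of a row or column. We have $2\|X\|_F\le\|X\|_{RC}\le2\sqrt n\|X\|_F$ and $\|X\|_*\le\|X\|_C$.

Given $a_1,\dots,a_n\ge0$, sort them as $a_{[1]}\ge\dots\ge a_{[n]}$, breaking ties arbitrarily. The index in position $p$ has \emph{level} $\lfloor\log_2p\rfloor\in\{0,\dots,L-1\}$. At most $2^l$ indices have level $l$, and each satisfies $a_j\le a_{[2^l]}$. By monotonicity,
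\begin{equation}\label{eq:condense}
\sum_{l=0}^{L-1}2^la_{[2^l]}\le2\sum_ja_j .
\end{equation}

\begin{defn}
A \emph{row-and-column design} is a map $\A(X)=(\langle A_p,X\rangle)_{p=1}^d$ in which each matrix $A_p$ vanishes outside one row or outside one column.
\end{defn}

A \emph{normalized Gaussian matrix} with $k$ rows is $G=\Gamma/\mu_k$, where $\Gamma$ has i.i.d.\ $N(0,1)$ entries and $\mu_k\ge\sqrt{k/2}$ is the mean length of a standard Gaussian vector in $\R^k$. Then $\E\|Gx\|=\|x\|$ for every $x$. We use two random row-and-column designs.

\begin{enumerate}
\item \textbf{Independent Gaussian Rows and Columns (IGRC).} Draw independent normalized Gaussian matrices $G_1,\dots,G_n\in\R^{k\times n}$. For each $j$, observe the blocks $G_j\col Xj$ and $G_j\row Xj^T$. Here $d=2nk$.

\item \textbf{Multiscale Gaussian Rows and Columns (MGRC).} Put $D_l=c_1L^22^l$ and $k=c_2rL^3$, where $c_1$ and then $c_2$ are sufficiently large absolute integers. Take the IGRC blocks. For $0\le l<L$, draw further independent normalized Gaussian matrices $H_l\in\R^{D_l\times n}$ and $G_{j,l}\in\R^{k\times D_l}$. For each $j$ and $l$, also observe $G_{j,l}H_l\col Xj$ and $G_{j,l}H_l\row Xj^T$. Here $d=2nk(L+1)=O(nr\log^4n)$.
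\end{enumerate}
For a vector $b$ divided into such blocks, $\|b\|_{1,2}$ is the sum of the Euclidean norms of its blocks.

\subsection{Comparison to Standard Designs}

IGRC has the same measurement sparsity as the Gaussian design of \cite{wz}: each entry of $X$ enters $2k$ measurements. It stores $n$ sketches instead of two. Both the variation between sketches and the use of two sides are needed.

\begin{example}\label{ex:grc}
Suppose we observe $A^{(R)}X$ and $XA^{(C)}$, where both sketches have size less than $n$. Choose nonzero $u,v$ with $A^{(R)}u=0$ and $v^TA^{(C)}=0$. Then all measurements of $uv^T$ vanish.

Suppose instead that only columns are measured, and $d<n^2$. Some column $j$ receives fewer than $n$ measurements. Then all measurements of $ue_j^T$ vanish for a suitable $u\ne0$.
\end{example}

Under IGRC, an adversary can still hide a column by choosing $G_ju=0$. Such a vector $u$ must be spread out, so $\|ue_j^T\|_R=\|u\|_1$ is much larger than $\|ue_j^T\|_C=\|u\|$. The hidden column is then visible from the rows. This motivates the following definition.

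\begin{defn}
A design has the \emph{RC-RIP} of order $r$ with constant $\delta$ if
\[
(1-\delta)\|X\|_{RC}\le\|\A(X)\|_{1,2}\le(1+\delta)\|X\|_{RC}\qquad\text{whenever }\rank X\le r .
\]
\end{defn}

Corollary \ref{cor:frob} shows that the Frobenius norm cannot take the place of $\|\cdot\|_{RC}$ with a near-linear number of measurements, whichever norm is used on the data.

\section{Algorithms for Recovery of $X$}

\subsection{Noiseless Case}

Assume $2r\le n$. Let $\ell_1,\dots,\ell_n$ be the Lagrange polynomials of degree $n-1$ for the nodes $1,\dots,n$. Define
\[
f(x,y)=\sum_{i,j}X_{ij}\ell_i(x)\ell_j(-y),\qquad g_m(x)=f(x,2^mx),\quad 0\le m<2r .
\]
The value $g_m(i)$ depends only on row $i$ of $X$. The value $g_m(-2^{-m}j)$ depends only on column $j$. The \emph{algebraic design} is any maximal linearly independent subset of these $4rn$ measurements.

\begin{algorithm}[H]
\caption{Noiseless recovery\label{alg:exact}}
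Input: the measurements of the algebraic design.
\begin{enumerate}
\item Compute all $4rn$ values above, and interpolate the polynomials $g_m$.
\item Recover the coefficient matrix of $f$ by the algorithm of \cite{fs} (Fact \ref{fact:fs}).
\item Output $\hat X_{ij}=f(i,-j)$.
\end{enumerate}
\end{algorithm}

We make no stability claim for this algorithm.

\subsection{General (Noisy) Case}

For noisy data we use MGRC and improve an estimate iteratively. Fix
\[
\rho=5rL,\qquad \eps=\frac1{5000},\qquad \theta=\frac{\eps}{\sqrt L},
\]
and define the norms
\begin{equation}\label{eq:penalty}
\Psi_l(M)=\eps\sqrt{2^l/\rho}\,\|H_lM\|_*+2\theta\|M\|_R .
\end{equation}
The main subroutine estimates a residual $S$ of rank at most $\rho$ from its column measurements. It groups the columns by their apparent lengths. A group of $2^l$ columns carries enough data to determine a low-rank matrix with roughly $2^l$ rows, and $H_l$ compresses the group to roughly that height.

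\begin{algorithm}[H]
\caption{Column estimate\label{alg:column}}
Input: noisy values $y_j$ of $G_j\col Sj$ and $y_{j,l}$ of $G_{j,l}H_l\col Sj$.
\begin{enumerate}
\item Put $w_j=\|y_j\|$. Let $J_l$ be the set of indices of level $l$ for $w_1,\dots,w_n$.
\item For $j\in J_l$, let $\tilde y_j$ be the projection of $y_{j,l}$ onto the ball of radius $2w_j$ centered at $0$.
\item For each $l$, among matrices that vanish outside the columns $J_l$, find a minimizer $W_l$ of
\[
F_l(M)=\sum_{j\in J_l}\|G_{j,l}H_l\col Mj-\tilde y_j\|+\Psi_l(M).
\]
\item Output $W=\sum_lW_l$.
\end{enumerate}
\end{algorithm}

This subroutine is accurate in $\|\cdot\|_C$, and its transpose is accurate in $\|\cdot\|_R$. To iterate, we need one estimate that is accurate in both norms and has low rank. The next algorithm builds it, and we call the algorithm ERS (Estimate, Round, Splice).

\begin{algorithm}[H]
\caption{ERS\label{alg:ers}}
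Input: an MGRC design $\A$, data $b$, rank $r$, and a number of iterations $T$.\\
Set $Z=0$ and repeat the following $T$ times.
\begin{enumerate}
\item \emph{Estimate.} Run Algorithm \ref{alg:column} on the column blocks of $b-\A(Z)$. Put $Y=Z+W$.
\item \emph{Round.} Minimize $\|(I-P)Y\|_C$ over symmetric $P$ with $0\preceq P\preceq I$ and $\operatorname{tr}P\le r$. Let $\Pi$ project onto the eigenvectors of $P$ with eigenvalue at least $1/2$. Put $Y^{(C)}=\Pi Y$.
\item Carry out steps 1 and 2 for $Z^T$ and the row blocks. Transpose the result to obtain $Y^{(R)}$.
\item \emph{Splice.} Find $V$ minimizing $\|V-Y^{(C)}\|_C+\|V-Y^{(R)}\|_R$. Assign levels $\lev_C$ by the column lengths of $V-Y^{(C)}$, and levels $\lev_R$ by the row lengths of $V-Y^{(R)}$. Set
\[
Z_{ij}=\begin{cases}Y^{(C)}_{ij}&\text{if }\lev_C(j)\ge\lev_R(i),\\ Y^{(R)}_{ij}&\text{otherwise.}\end{cases}
\]
\end{enumerate}
Output $\hat X=Z$.
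\end{algorithm}

Each iteration solves $O(\log n)$ semidefinite programs of polynomial size.

\section{Performance Guarantees}

All probabilities below refer only to the draw of the design. On the stated events, the conclusions hold for all matrices and all noise vectors simultaneously. The proofs are in the Appendix.

\subsection{Noiseless Case}

\begin{thm}\label{thm:exact}
Let $2r\le n$. The algebraic design has $4r(n-r)$ measurements, and Algorithm \ref{alg:exact} recovers every matrix of rank at most $r$ in polynomially many arithmetic operations. The same holds over $\mathbb C$, where no smaller linear design of any kind is injective on these matrices.
\end{thm}

\subsection{General (Noisy) Case}

\subsubsection{Restricted Isometry}

\begin{thm}\label{thm:rip}
Let $0<\delta<1$ and $k\ge C\delta^{-2}(r+\log n)$. With probability at least $1-2e^{-c\delta^2k}$, the IGRC design has the RC-RIP of order $r$ with constant $\delta$.
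\end{thm}

\begin{cor}\label{cor:stable}
Let $\A$ be IGRC with $k\ge C(r+\log n)$. With probability at least $1-2e^{-ck}$, the following holds for every $X$ of rank at most $r$ and every $z$. If $b=\A(X)+z$ and $\hat X$ minimizes $\|\A(\hat X)-b\|_{1,2}$ over matrices of rank at most $r$, then
\[
\|X-\hat X\|_{RC}\le4\|z\|_{1,2}.
\]
\end{cor}

Both terms in $r+\log n$ are necessary, even if a large constant distortion is allowed.

\begin{thm}\label{thm:riplower}
Let $\A$ be a row-and-column design. Let $\|\cdot\|_\circ$ be a norm on $\R^d$ that does not increase when coordinates are set to zero. If $\|X\|_{RC}\le\|\A(X)\|_\circ\le\kappa\|X\|_{RC}$ for all $X$ of rank at most $r$, then
\[
d\ge\max\left\{nr,\ \frac{n\log(n/8)}{8\log(1+8\kappa)}\right\}.
\]
\end{thm}

\subsubsection{Recovery in Polynomial Time}

The minimization in Corollary \ref{cor:stable} is not convex. With logarithmically more measurements, ERS achieves the same kind of guarantee efficiently.

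\begin{thm}\label{thm:alg}
Let $\A$ be MGRC, so that $d=O(nr\log^4n)$. With probability at least $1-1/n$, the following holds for every $X$ of rank at most $r$ and every $z$. On input $b=\A(X)+z$, the output of ERS satisfies
\[
\|X-\hat X\|_{RC}\le2^{-T}\|X\|_{RC}+480\|z\|_{1,2}.
\]
\end{thm}

\begin{rem}
If each convex program is solved to additive accuracy $\xi$, the proof gives the same bound with an extra term $O(L\xi)$. The output has rank at most $4rL$. Its truncation has rank at most $r$ and satisfies $\|X-\hat X_{(r)}\|_F\le2\|X-\hat X\|_F\le\|X-\hat X\|_{RC}$.
\end{rem}

\begin{rem}
If the measured matrix is $X+E$ with $\rank X\le r$, then $\A(E)$ can be counted as noise. When $E$ is independent of the design, the mean of $\|\A(E)\|_{1,2}$ is $\|E\|_{RC}$ for IGRC and $(L+1)\|E\|_{RC}$ for MGRC.
\end{rem}

\subsection{The Threshold of Nuclear Norm Minimization}

We say that nuclear norm minimization \emph{recovers} $X$ if $X$ is the unique minimizer of $\|X'\|_*$ subject to $\A(X')=\A(X)$.

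\begin{thm}\label{thm:nuclear}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\A$ be any row-and-column design. If nuclear norm minimization recovers every matrix of rank at most $r$, then $d\ge n^{3/2}\sqrt r/64$.
\item[(b)] Let $\A$ be any row-and-column design. If some decoder $\Delta$ satisfies $\|X-\Delta(\A(X))\|_*\le K\|X-X_{(r)}\|_*$ for all $X$, then $d\ge n^{3/2}\sqrt r/(64(K+1)^2)$.
\item[(c)] Let $\A$ be IGRC with $k\ge C\sqrt{n(r+\log n)}$. With probability at least $1-1/n$, nuclear norm minimization recovers every matrix of rank at most $r$.
\end{enumerate}
\end{thm}

For $r\ge\log n$, the threshold is thus of order $\sqrt{nr\cdot n^2}$, the geometric mean of the number of parameters and the number of entries. Part (a) also explains our choice of norm.

\begin{cor}\label{cor:frob}
Let $\A$ be a row-and-column design and $\|\cdot\|_\circ$ any norm on $\R^d$. If $\|X\|_F\le\|\A(X)\|_\circ\le\kappa\|X\|_F$ for all $X$ of rank at most $\kappa^2+2$, then $d\ge n^{3/2}/64$.
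\end{cor}

\section{Discussion}

Row-and-column measurements support a uniform recovery theory at almost the sample size of dense measurements. The appropriate error measure is the average error of a row or column. Nuclear norm minimization loses a polynomial factor for every design in the class. By Theorem \ref{thm:nuclear}(b), so does any method with the usual nuclear norm approximation guarantee.

Two gaps remain. First, our efficient decoder needs $O(nr\log^4n)$ measurements, and we do not know an efficient uniform decoder for IGRC at the optimal size $O(n(r+\log n))$. When all nonzero columns are hidden from their own sketches, recovery from the rows resembles the estimation of a simultaneously sparse and low-rank matrix. Standard convex penalties are suboptimal for that problem \cite{ojfeh}, which led us to introduce the matrices $H_l$. We have no proof that they are necessary. Second, for $r<\log n$, the bounds in Theorem \ref{thm:nuclear} differ by a factor of at most $O(\sqrt{\log n})$.

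Our stable designs are random, and we have not optimized the constants or tested ERS numerically.

\begin{thebibliography}{99}
\small
\bibitem{br} S.~Bahmani and J.~Romberg. Near-optimal estimation of simultaneously sparse and low-rank matrices from nested linear measurements. \emph{Information and Inference}, 5(3), 2016.
\bibitem{bgiks} R.~Berinde, A.~Gilbert, P.~Indyk, H.~Karloff and M.~Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. In \emph{Allerton Conference}, 2008.
\bibitem{cz} T.~T.~Cai and A.~Zhang. ROP: matrix recovery via rank-one projections. \emph{Annals of Statistics}, 43(1), 2015.
\bibitem{cp} E.~J.~Cand\`es and Y.~Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. \emph{IEEE Trans. Inform. Theory}, 57(4), 2011.
\bibitem{cr} E.~J.~Cand\`es and B.~Recht. Exact matrix completion via convex optimization. \emph{Found. Comput. Math.}, 9(6), 2009.
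\bibitem{cw} K.~L.~Clarkson and D.~P.~Woodruff. Numerical linear algebra in the streaming model. In \emph{STOC}, 2009.
\bibitem{dtv} A.~Deshpande, M.~Tulsiani and N.~K.~Vishnoi. Algorithms and hardness for subspace approximation. In \emph{SODA}, 2011.
\bibitem{eyrw} A.~Eftekhari, H.~L.~Yap, C.~J.~Rozell and M.~B.~Wakin. The restricted isometry property for random block diagonal matrices. \emph{Appl. Comput. Harmon. Anal.}, 38(1), 2015.
\bibitem{enp} Y.~C.~Eldar, D.~Needell and Y.~Plan. Unicity conditions for low-rank matrix recovery. arXiv:1103.5479, 2011.
\bibitem{fcrp} M.~Fazel, E.~J.~Cand\`es, B.~Recht and P.~Parrilo. Compressed sensing and robust recovery of low rank matrices. In \emph{Asilomar Conference}, 2008.
\bibitem{fs} M.~A.~Forbes and A.~Shpilka. On identity testing of tensors, low-rank recovery and compressed sensing. In \emph{STOC}, 2012.
\bibitem{fr} S.~Foucart and H.~Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
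\bibitem{hariri} E.~Hariri. Optimal matrix completion. arXiv:2611.40571, 2026.
\bibitem{ivw} M.~Iwen, A.~Viswanathan and Y.~Wang. Robust sparse phase retrieval made easy. \emph{Appl. Comput. Harmon. Anal.}, 42(1), 2017.
\bibitem{kst} T.~K\H{o}v\'ari, V.~T.~S\'os and P.~Tur\'an. On a problem of K.~Zarankiewicz. \emph{Colloq. Math.}, 3, 1954.
\bibitem{lsjr} K.~Lee, R.~S.~Srinivasa, M.~Junge and J.~Romberg. Approximately low-rank recovery from noisy and local measurements by convex program. arXiv:2110.15205, 2021.
\bibitem{lmtz} G.~Lerman, M.~B.~McCoy, J.~A.~Tropp and T.~Zhang. Robust computation of linear models by convex relaxation. \emph{Found. Comput. Math.}, 15(2), 2015.
\bibitem{lmpv} C.~Liaw, A.~Mehrabian, Y.~Plan and R.~Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. In \emph{Geometric Aspects of Functional Analysis}, Springer, 2017.
\bibitem{littlewood} J.~E.~Littlewood. On bounded bilinear forms in an infinite number of variables. \emph{Quart. J. Math.}, 1, 1930.
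\bibitem{msz} A.~Ma, D.~St\"oger and Y.~Zhu. Robust recovery of low-rank matrices and low-tubal-rank tensors from noisy sketches. arXiv:2206.00803, 2022.
\bibitem{nv} S.~Nayer and N.~Vaswani. Fast and sample-efficient federated low rank matrix recovery from column-wise linear and quadratic projections. \emph{IEEE Trans. Inform. Theory}, 69(2), 2023.
\bibitem{ojfeh} S.~Oymak, A.~Jalali, M.~Fazel, Y.~C.~Eldar and B.~Hassibi. Simultaneously structured models with application to sparse and low-rank matrices. \emph{IEEE Trans. Inform. Theory}, 61(5), 2015.
\bibitem{rfp} B.~Recht, M.~Fazel and P.~A.~Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. \emph{SIAM Review}, 52(3), 2010.
\bibitem{schechtman} G.~Schechtman. Two observations regarding embedding subsets of Euclidean spaces in normed spaces. \emph{Advances in Mathematics}, 200(1), 2006.
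\bibitem{sljr} R.~S.~Srinivasa, K.~Lee, M.~Junge and J.~Romberg. Decentralized sketching of low rank matrices. In \emph{NeurIPS}, 2019.
\bibitem{talagrand} M.~Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes}. Springer, 2014.
\bibitem{tyuc} J.~A.~Tropp, A.~Yurtsever, M.~Udell and V.~Cevher. Practical sketching algorithms for low-rank matrix approximation. \emph{SIAM J. Matrix Anal. Appl.}, 38(4), 2017.
\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{wz} A.~Wagner and O.~Zuk. Low-rank matrix recovery from row-and-column affine measurements. In \emph{ICML}, 2015.
\bibitem{yan} H.~Yan, Y.~Cao, Y.~Tong, Q.~Zhang, C.~Lu, X.~Hu and B.~Zhou. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894, 2026.
\end{thebibliography}

\section{Appendix}

\subsection{Proof for the Noiseless Case}

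\begin{fact}[\cite{fs}]\label{fact:fs}
Let $(F_{pq})_{0\le p,q<n}$ be a real or complex matrix of rank at most $r$. The numbers
\begin{equation}\label{eq:fs}
\sum_{p+q=h}2^{mq}F_{pq},\qquad 0\le h\le2n-2,\quad 0\le m<2r,
\end{equation}
determine $F$. A deterministic algorithm computes $F$ from them in polynomially many arithmetic operations.
\end{fact}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Write $f(x,y)=\sum F_{pq}x^py^q$. The matrix $F$ arises from $X$ by invertible changes of basis on both sides, so $\rank F=\rank X$. Each $g_m$ has degree at most $2n-2$, and is evaluated at $n$ positive and $n$ negative points. These values are linearly equivalent to its coefficients, which are the numbers \eqref{eq:fs}. Fact \ref{fact:fs} now gives correctness.

On an antidiagonal of length $a$, the functionals \eqref{eq:fs} form a Vandermonde system of rank $\min(a,2r)$. Summing over the lengths $1,\dots,n,\dots,1$ gives $n^2-(n-2r)^2=4r(n-r)$ independent measurements.

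Over $\mathbb C$, the matrices of rank at most $2r$ form an algebraic cone of dimension $4r(n-r)$. Any smaller number of linear equations has a nonzero solution in this cone. That solution is a difference of two matrices of rank at most $r$.
\end{proof}

\subsection{Proofs for the Restricted Isometry Property}

For a bounded set $\mathcal T$ of matrices, let $\omega(\mathcal T)=\E\sup_{B\in\mathcal T}\langle\Gamma,B\rangle$, where $\Gamma$ has i.i.d.\ $N(0,1)$ entries. Write $\|\cdot\|_{\psi_2}$ for the subgaussian norm. We use Gaussian concentration for Lipschitz functions, the bound $\sqrt a+\sqrt b$ on the mean operator norm of an $a\times b$ standard Gaussian matrix, and the following three results.

\begin{fact}[{\cite{schechtman}, \cite[Section 11.1]{vershynin}}]\label{fact:incr}
Let $G$ be normalized Gaussian with $k$ rows, and put $\phi(x)=\|Gx\|-\|x\|$. Then $\|\phi(x)-\phi(y)\|_{\psi_2}\le C\|x-y\|/\sqrt k$ for all $x,y$.
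\end{fact}

\begin{fact}[\cite{talagrand,lmpv}]\label{fact:mm}
Suppose $\|U_B-U_{B'}\|_{\psi_2}\le K\|B-B'\|_F$ for all $B,B'\in\mathcal T$. For $u\ge0$, with probability at least $1-2e^{-u^2}$,
\[
\sup_{B,B'\in\mathcal T}|U_B-U_{B'}|\le CK\big(\omega(\mathcal T)+u\operatorname{diam}\mathcal T\big).
\]
\end{fact}

\begin{fact}[{\cite[Chapter 9]{fr}}]\label{fact:sparse}
Let $H\in\R^{D\times n}$ be normalized Gaussian, with $D\ge Ct\log n$. With probability at least $1-2e^{-cD}$, we have $\frac12\|x\|\le\|Hx\|\le\frac32\|x\|$ for all $x$ with at most $t$ nonzero entries.
\end{fact}

\begin{lem}\label{lem:dev}
Let $\mathcal T\subset\R^{D\times n}$ be a nonempty subset of the Frobenius unit ball that is closed under setting columns to zero. Let $G_1,\dots,G_n\in\R^{k\times D}$ be independent normalized Gaussian matrices. With probability at least $1-2e^{-u^2}$,
\[
\sup_{B\in\mathcal T}\sum_j\Big|\|G_j\col Bj\|-\|\col Bj\|\Big|\le\frac{C(\omega(\mathcal T)+u)}{\sqrt k}.
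\]
\end{lem}

\begin{proof}
Put $U_B=\sum_j(\|G_j\col Bj\|-\|\col Bj\|)$. Its summands are independent and centered, so Fact \ref{fact:incr} gives $\|U_B-U_{B'}\|_{\psi_2}\le C\|B-B'\|_F/\sqrt k$. Since $0\in\mathcal T$ and $U_0=0$, Fact \ref{fact:mm} bounds $\sup_B|U_B|$.

Given $B$, let $B^+$ keep the columns whose summand is nonnegative, and let $B^-$ keep the others. Both belong to $\mathcal T$. The sum of absolute values equals $U_{B^+}-U_{B^-}$.
\end{proof}

The next decomposition is used both here and in the analysis of the splice step.

\begin{lem}\label{lem:stair}
Let $E,E'\in\R^{n\times n}$. Assign levels $\lev_C$ by the column lengths of $E$, and levels $\lev_R$ by the row lengths of $E'$. For $0\le l<L$, put
\[
Q_l=\{(i,j):\lev_C(j)=l\ge\lev_R(i)\},\qquad Q'_l=\{(i,j):\lev_R(i)=l>\lev_C(j)\}.
\]
These $2L$ rectangles partition the entries. Each of $Q_l,Q'_l$ has at most $2^{l+1}$ rows and at most $2^{l+1}$ columns, and
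\[
\sum_l2^{l/2}\big(\|E|_{Q_l}\|_F+\|E'|_{Q'_l}\|_F\big)\le2\big(\|E\|_C+\|E'\|_R\big).
\]
\end{lem}

\begin{proof}
The first two claims follow from the definition of levels. Let $a_j=\|\col Ej\|$. Then $\|E|_{Q_l}\|_F\le2^{l/2}a_{[2^l]}$, and \eqref{eq:condense} bounds the first sum. The second sum is treated in the same way.
\end{proof}

The key estimate bounds the total error that the column sketches make in the column lengths.

\begin{lem}\label{lem:mixed}
Let $G_1,\dots,G_n$ be as in IGRC, and let $\varrho\ge1$. With probability at least $1-2e^{-u^2}$, every $X$ of rank at most $\varrho$ satisfies
\[
\sum_j\Big|\|G_j\col Xj\|-\|\col Xj\|\Big|\le\frac{C(\sqrt{\varrho+\log n}+u)}{\sqrt k}\,\|X\|_{RC}.
\]
\end{lem}

\begin{proof}
Lemma \ref{lem:dev} applies to $\mathcal T=\{X:\rank X\le\varrho,\ \|X\|_{RC}\le1\}$. It suffices to prove $\omega(\mathcal T)\le C\sqrt{\varrho+\log n}$.

Let $\Lambda_l$ be the supremum of $\langle\Gamma,M\rangle$ over matrices with $\rank M\le\varrho$ and $\|M\|_F\le1$ that are supported on at most $2^{l+1}$ rows and $2^{l+1}$ columns. For one such rectangle, the supremum is a $1$-Lipschitz function of $\Gamma$. It is at most $\sqrt\varrho$ times the operator norm of the corresponding submatrix, so its mean is at most $2^{l/2}\sqrt{8\varrho}$. There are at most $n^{2^{l+2}}$ maximal rectangles. Gaussian concentration and a union bound give, for $v\ge0$,
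\[
\mathbb P\Big(2^{-l/2}\Lambda_l>\sqrt{8\varrho}+\sqrt{8\log n}+v\Big)\le e^{-2^lv^2/2}.
\]
For $v\ge2$, these bounds sum over $l$ to at most $2e^{-v^2/2}$. Hence
\[
\E\max_l2^{-l/2}\Lambda_l\le C\sqrt{\varrho+\log n}.
\]
Now apply Lemma \ref{lem:stair} with $E=E'=X\in\mathcal T$. Every piece is a submatrix of $X$, so it has rank at most $\varrho$. Therefore
\[
\langle\Gamma,X\rangle\le\sum_l\Lambda_l\big(\|X|_{Q_l}\|_F+\|X|_{Q'_l}\|_F\big)\le2\max_l2^{-l/2}\Lambda_l .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rip} and Corollary \ref{cor:stable}]
Use Lemma \ref{lem:mixed} with $\varrho=r$ and $u=c\delta\sqrt k$, so that its right side is at most $\frac\delta2\|X\|_{RC}$. Apply it to $X$ and to $X^T$, and add. This proves the theorem.

For the corollary, use order $2r$ and $\delta=1/2$. Minimality gives $\|\A(X-\hat X)\|_{1,2}\le2\|z\|_{1,2}$, and the lower RC-RIP bound finishes the proof.
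\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:riplower}]
The map $\A$ is injective on the matrices supported on the first $r$ columns, so $d\ge nr$.

Assign each measurement to one row or column that contains its support. Choose $m=\lceil n/2\rceil$ rows and $m$ columns, each assigned at most $2d/n$ measurements. For a chosen row $i$ and column $j$, write $\A(e_ie_j^T)=a_{ij}+b_{ij}$. Here $a_{ij}$ is supported on the measurements of row $i$, and $b_{ij}$ on those of column $j$. Both have norm at most $2\kappa$.

For each chosen row and column, cover the $\|\cdot\|_\circ$-ball of radius $2\kappa$ in its coordinate subspace by at most $(1+8\kappa)^{2d/n}$ numbered balls of radius $1/2$. Color $(i,j)$ by the number of a ball containing $a_{ij}$ and the number of a ball containing $b_{ij}$.

Suppose the four corners of a rectangle $\{i,i'\}\times\{j,j'\}$ have one color. For $X=(e_i-e_{i'})(e_j-e_{j'})^T$,
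\[
\A(X)=(a_{ij}-a_{ij'})-(a_{i'j}-a_{i'j'})+(b_{ij}-b_{i'j})-(b_{ij'}-b_{i'j'}).
\]
This has norm at most $4$, whereas $\|X\|_{RC}=4\sqrt2$. So no such rectangle exists.

A subset of an $m\times m$ grid with no rectangle has at most $2m^{3/2}$ points \cite{kst}. Counting colors gives $(1+8\kappa)^{4d/n}\ge\sqrt m/2\ge\sqrt{n/8}$, which is the second bound.
\end{proof}

\subsection{Proofs for Recovery in Polynomial Time}

We use a standard decomposition. Given $M$ and an integer $t\ge1$, sort the rows of $M$ by decreasing length. Let $M^0,M^1,\dots$ keep the successive groups of $t$ rows. Each row of $M^p$, for $p\ge1$, has length at most $\|M^{p-1}\|_R/t$. Hence
\begin{equation}\label{eq:shell}
\sum_{p\ge1}\|M^p\|_F\le\frac{\|M\|_R}{\sqrt t}.
\end{equation}

\begin{lem}\label{lem:events}
With probability at least $1-1/n$, MGRC has the following properties.
\begin{enumerate}
\item[(E1)] Every $S$ of rank at most $\rho$ satisfies $\sum_j\big|\|G_j\col Sj\|-\|\col Sj\|\big|\le\eps\|S\|_{RC}$.
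\item[(E2)] For each $l$, we have $\frac12\|x\|\le\|H_lx\|\le\frac32\|x\|$ for all $x$ with at most $t_l=2^lL/\eps^2$ nonzero entries.
\item[(E3)] For each $l$, every $B\in\R^{D_l\times n}$ with at most $2^l$ nonzero columns satisfies
\[
\sum_j\Big|\|G_{j,l}\col Bj\|-\|\col Bj\|\Big|\le\eps\sqrt{2^l/\rho}\,\|B\|_* .
\]
\end{enumerate}
\end{lem}

\begin{proof}
For (E1), use Lemma \ref{lem:mixed} with $u=3\sqrt L$. For (E2), use Fact \ref{fact:sparse}, with $c_1$ large enough that $D_l\ge Ct_l\log n$.

For (E3), let $\mathcal T$ consist of the matrices with at most $2^l$ nonzero columns and nuclear norm at most $1$. Then $\omega(\mathcal T)$ is the mean of the largest operator norm among the $D_l\times2^l$ submatrices of $\Gamma$. Thus
\[
\omega(\mathcal T)\le\sqrt{D_l}+\sqrt{2^l}+\sqrt{2^{l+1}\log n}\le3\sqrt{D_l}.
\]
Lemma \ref{lem:dev} with $u=\sqrt{D_l}$ gives the bound $C\sqrt{D_l/k}$. This is at most $\eps\sqrt{2^l/\rho}$ when $c_2$ is large enough.

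With large $c_1$, each of these $2L+1$ events fails with probability at most $2e^{-9L}$. The total is less than $1/n$.
\end{proof}

From now on we assume (E1)--(E3). The rest of the argument is deterministic.

\begin{lem}\label{lem:scale}
Let $M$ have at most $s=2^l$ nonzero columns. Then
\begin{align}
\|M\|_C&\le2\Big(\sum_j\|G_{j,l}H_l\col Mj\|+\Psi_l(M)\Big),\label{eq:low}\\
\sum_j\big(\|G_{j,l}H_l\col Mj\|-2\|\col Mj\|\big)_+&\le\Psi_l(M).\label{eq:up}
\end{align}
If also $\rank M\le\rho$, then
\begin{equation}\label{eq:pen}
\Psi_l(M)\le2\eps\sqrt s\,\|M\|_F+4\theta\|M\|_R .
\end{equation}
\end{lem}

\begin{proof}
Use \eqref{eq:shell} with $t=t_l$. Put $N=M-M^0$ and $\beta=\theta\|M\|_R$, and note that $\theta=\sqrt{s/t_l}$. Applying (E2) to the columns of each $M^p$ gives
\[
\|N\|_C\le\sqrt s\,\|N\|_F\le\beta,\qquad \|H_lN\|_C\le\sqrt s\,\|H_lN\|_F\le\tfrac32\beta .
\]
By (E2) for the columns of $M^0$,
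\[
\|M\|_C\le2\|H_lM^0\|_C+\beta\le2\|H_lM\|_C+4\beta
\]
and
\[
\sum_j\big(\|H_l\col Mj\|-2\|\col Mj\|\big)_+\le\|H_lN\|_C\le2\beta .
\]
Combining these two bounds with (E3) for $B=H_lM$ proves \eqref{eq:low} and \eqref{eq:up}.

If $\rank M\le\rho$, then $\|H_lM\|_*\le\sqrt\rho\,\|H_lM\|_F$. Also $\sqrt s\,\|H_lM\|_F\le\frac32\sqrt s\,\|M\|_F+\frac32\beta$. Substituting in \eqref{eq:penalty} proves \eqref{eq:pen}.
\end{proof}

\begin{lem}[Estimate]\label{lem:estimate}
Let $\rank S\le\rho$. Run Algorithm \ref{alg:column} on $y_j=G_j\col Sj+z_j$ and $y_{j,l}=G_{j,l}H_l\col Sj+z_{j,l}$. Put $\zeta_0=\sum_j\|z_j\|$ and $\zeta_1=\sum_{j,l}\|z_{j,l}\|$. Then
\[
\|W-S\|_C\le42\eps\|S\|_{RC}+10(\zeta_0+\zeta_1).
\]
\end{lem}

\begin{proof}
By (E1),
\begin{equation}\label{eq:e}
\gamma:=\sum_j\big|w_j-\|\col Sj\|\big|\le\eps\|S\|_{RC}+\zeta_0 .
\end{equation}
Let $\tau_j=\min(1,w_j/\|\col Sj\|)$, with $\tau_j=1$ for a zero column. Let $\bar S$ have columns $\tau_j\col Sj$. Then $\rank\bar S\le\rho$, $\|\col{\bar S}j\|\le w_j$, and $\|S-\bar S\|_C\le\gamma$. Let $\bar S_l$ keep the columns of $\bar S$ in $J_l$.

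Apply \eqref{eq:low} to $W_l-\bar S_l$. The triangle inequality and the minimality of $W_l$ give
\begin{equation}\label{eq:oracle}
\|W_l-\bar S_l\|_C\le2\big(F_l(W_l)+F_l(\bar S_l)\big)\le4F_l(\bar S_l).
\end{equation}

We first bound the misfit in $F_l(\bar S_l)$. Fix $j\in J_l$, put $v=G_{j,l}H_l\col Sj$, and let $\pi$ be the projection onto the ball of radius $2w_j$. We have
\[
\|\pi(v)-\pi(\tau_jv)\|\le2w_j(1-\tau_j)\le2\big(\|\col Sj\|-w_j\big)_+ .
\]
Since $\pi$ is $1$-Lipschitz and $\tilde y_j=\pi(v+z_{j,l})$, it follows that
\[
\|\tau_jv-\tilde y_j\|\le\big(\|\tau_jv\|-2w_j\big)_++2\big(\|\col Sj\|-w_j\big)_++\|z_{j,l}\| .
\]
Because $w_j\ge\|\col{\bar S}j\|$, inequality \eqref{eq:up} bounds the sum of the first term over $J_l$ by $\Psi_l(\bar S_l)$. Thus
\begin{equation}\label{eq:sumF}
\sum_lF_l(\bar S_l)\le2\gamma+\zeta_1+2\sum_l\Psi_l(\bar S_l).
\end{equation}

Next we bound the penalties. By the definition of $J_l$, we have $\|\bar S_l\|_F\le2^{l/2}w_{[2^l]}$. Cauchy--Schwarz in each row gives $\sum_l\|\bar S_l\|_R\le\sqrt L\,\|S\|_R$. So \eqref{eq:pen} and \eqref{eq:condense} yield
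\[
\sum_l\Psi_l(\bar S_l)\le4\eps\sum_jw_j+4\eps\|S\|_R\le4\eps\big(\|S\|_{RC}+\gamma\big).
\]
Together with \eqref{eq:oracle} and \eqref{eq:sumF}, this gives
\[
\|W-S\|_C\le(9+32\eps)\gamma+4\zeta_1+32\eps\|S\|_{RC}.
\]
Now use $32\eps\le1$ and \eqref{eq:e}.
\end{proof}

\begin{lem}[Round]\label{lem:round}
Let $\rank X\le r$. The matrix $\Pi Y$ in step 2 of ERS has rank at most $2r$, and $\|X-\Pi Y\|_C\le3\|X-Y\|_C$.
\end{lem}

\begin{proof}
The projection onto the column space of $X$ is feasible. Hence the minimizer satisfies $\|(I-P)Y\|_C\le\|Y-X\|_C$. At most $2r$ eigenvalues of $P$ are at least $1/2$. In an eigenbasis of $P$, we see that $\|(I-\Pi)y\|\le2\|(I-P)y\|$ for every $y$. So $\|Y-\Pi Y\|_C\le2\|Y-X\|_C$, and the triangle inequality finishes the proof.
\end{proof}

\begin{lem}[Splice]\label{lem:splice}
Let $Y^{(C)},Y^{(R)}$ have rank at most $2r$, and put $\eta=\|X-Y^{(C)}\|_C+\|X-Y^{(R)}\|_R$. The matrix $Z$ in step 4 of ERS has rank at most $4rL$, and $\|X-Z\|_{RC}\le8\eta$.
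\end{lem}

\begin{proof}
Put $E=V-Y^{(C)}$ and $E'=V-Y^{(R)}$. Comparing $V$ with $X$ in the minimization gives $\|E\|_C+\|E'\|_R\le\eta$. Hence $\|X-V\|_{RC}\le2\eta$.

Consider the rectangles of Lemma \ref{lem:stair}. The matrix $Z$ agrees with $Y^{(C)}$ on each $Q_l$ and with $Y^{(R)}$ on each $Q'_l$. It is therefore a sum of $2L$ matrices of rank at most $2r$.

The difference $V-Z$ equals $E$ on $Q_l$ and $E'$ on $Q'_l$. A matrix $M$ supported on either rectangle satisfies $\|M\|_{RC}\le2\cdot2^{(l+1)/2}\|M\|_F$. Lemma \ref{lem:stair} then gives $\|V-Z\|_{RC}\le4\sqrt2\,\eta\le6\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
Work on the event of Lemma \ref{lem:events}. By Lemmas \ref{lem:round} and \ref{lem:splice}, every iterate $Z$ has rank at most $4rL$. So $S=X-Z$ has rank at most $\rho$, and $b-\A(Z)=\A(S)+z$.

Apply Lemmas \ref{lem:estimate} and \ref{lem:round} to the columns, and then to the rows. This gives
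\[
\|X-Y^{(C)}\|_C+\|X-Y^{(R)}\|_R\le3\big(84\eps\|S\|_{RC}+10\|z\|_{1,2}\big).
\]
By Lemma \ref{lem:splice}, the next iterate $Z'$ satisfies
\[
\|X-Z'\|_{RC}\le2016\,\eps\|X-Z\|_{RC}+240\|z\|_{1,2}\le\tfrac12\|X-Z\|_{RC}+240\|z\|_{1,2}.
\]
Induction from $Z=0$ proves the theorem.
\end{proof}

\subsection{Proofs for Nuclear Norm Minimization}

The lower bound uses only one property of the design: a small submatrix meets few measurements. We replace a low-rank matrix by an equivalent matrix inside each of many small submatrices, and then average.

\begin{lem}\label{lem:twin}
Let $r\le n/16$, and let $\A$ be any row-and-column design. There are matrices $M,M'$ with $\rank M=\|M\|_*=r$ such that
\[
\A(M')=\A(M),\qquad \|M'\|_*\le8r\left(\frac{d}{n^{3/2}\sqrt r}\right)^{1/2}.
\]
\end{lem}

\begin{proof}
Put $s=\lceil\sqrt{nr}\rceil$ and $q=\lfloor(n-r)/s\rfloor$. Then $s\le2\sqrt{nr}\le n/2$ and $q\ge\max(1,n/(3s))$.

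Order the rows as $i_1,\dots,i_n$ and the columns as $j_1,\dots,j_n$, independently and uniformly at random. Let $I_0$ be the first $r$ rows, and let $I_1,\dots,I_q$ be the following groups of $s$ rows. Define $J_0,\dots,J_q$ in the same way. With independent uniform signs $\epsilon_p$, put
\[
M=\sum_{p=1}^r\epsilon_p\,e_{i_p}e_{j_p}^T .
\]

For $1\le a,b\le q$, let $\Omega_{ab}=(I_0\cup I_a)\times(J_0\cup J_b)$. Let $\Pi_{ab}$ be the orthogonal projection onto the span of the restrictions of the measurement matrices to $\Omega_{ab}$. Put $M_{ab}=\Pi_{ab}M$. The difference $M-M_{ab}$ is supported on $\Omega_{ab}$ and is orthogonal to these restrictions. Hence $\A(M_{ab})=\A(M)$.

Given $\Omega_{ab}$, the projection is fixed and each position $(i_p,j_p)$ is uniform in $\Omega_{ab}$. Averaging over the signs removes the cross terms, so
\[
\E\big[\|M_{ab}\|_F^2\mid\Omega_{ab}\big]=\frac{r\rank\Pi_{ab}}{(r+s)^2}.
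\]
The row or column of a given measurement meets $\Omega_{ab}$ with probability $(r+s)/n$. Thus $\E\rank\Pi_{ab}\le d(r+s)/n$, and
\[
\E\|M_{ab}\|_F^2\le\beta^2,\qquad\text{where }\beta^2=\frac{rd}{ns}.
\]

Let $M'=q^{-2}\sum_{a,b}M_{ab}$, so that $\A(M')=\A(M)$. Write $M'=M'_1+M'_2$, where $M'_1$ keeps the entries in the rows $I_0$ or the columns $J_0$. Then $\rank M'_1\le2r$ and $\E\|M'_1\|_F\le\beta$.

The summands of $M'_2$ are supported on the disjoint rectangles $I_a\times J_b$. Hence $\E\|M'_2\|_F^2\le\beta^2/q^2$. It follows that
\[
\E\|M'\|_*\le\beta\Big(\sqrt{2r}+\frac{\sqrt n}q\Big)\le(\sqrt2+6)\beta\sqrt r\le8r\sqrt{\frac d{ns}} .
\]
Some outcome attains this bound, and $s\ge\sqrt{nr}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nuclear}(a) and (b)]
Either hypothesis makes $\A$ injective on matrices of rank at most $r$, so $d\ge nr$. This settles the case $r>n/16$.

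Otherwise, take $M,M'$ from Lemma \ref{lem:twin}. In (a), recovery of $M$ forces $\|M'\|_*\ge r$. In (b), we have $\Delta(\A(M'))=\Delta(\A(M))=M$, so
\[
r-\|M'\|_*\le\|M'-M\|_*\le K\|M'\|_* .
\]
This forces $\|M'\|_*\ge r/(K+1)$. In each case, the bound in Lemma \ref{lem:twin} gives the claim.
\end{proof}

For the converse we use the null space criterion \cite[Section 4.6]{fr}. Nuclear norm minimization recovers every matrix of rank at most $r$ if
\begin{equation}\label{eq:nsp}
\|N_{(r)}\|_*<\tfrac12\|N\|_*\qquad\text{for all nonzero }N\in\ker\A .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:nuclear}(c)]
The hypothesis makes $k$ at least a large constant times $\log n$. Let $t=\lfloor ck\rfloor$, with $c$ a small absolute constant. We first collect three estimates, each failing with probability at most $3n^{-9}$.

For a nonempty set $I$ of at most $t$ indices, define
\[
\delta_{j,I}=\max_{\|x\|=1,\ \operatorname{supp}x\subset I}\big|\|G_jx\|-1\big|,\qquad \xi_{j,I}=\big(\delta_{j,I}-\tfrac14\big)_+ .
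\]
Lemma \ref{lem:dev} for one column gives $\E\delta_{j,I}\le C\sqrt{t/k}\le1/8$. Gaussian concentration then gives, for $u\ge0$,
\[
\mathbb P(\xi_{j,I}>u)\le e^{-k(u+1/8)^2/4}\le n^{-1}e^{-ku^2/4}.
\]
Integrating yields $\E\exp(k\xi_{j,I}^2/8)\le1+1/n$. By independence, $\E\exp(k\sum_j\xi_{j,I}^2/8)\le e$. Markov's inequality and a union bound over the at most $n^t$ maximal sets $I$ give the first estimate:
\begin{equation}\label{eq:xi}
\sum_j\xi_{j,I}^2\le80\log n\qquad\text{for all }|I|\le t .
\end{equation}

Second, apply Lemma \ref{lem:dev} to the nuclear norm unit ball, whose width is at most $2\sqrt n$, with $u=3\sqrt n$. For $N\in\ker\A$, apply the resulting bound to $N^T$. This gives
\begin{equation}\label{eq:rowN}
\|N\|_R\le C\sqrt{n/k}\,\|N\|_* .
\end{equation}

Third, apply Lemma \ref{lem:mixed} with $\varrho=1280\log n$ and $u=3\sqrt{\log n}$. Let $N_J$ keep a set $J$ of at most $1280\log n$ columns of $N\in\ker\A$. Its column measurements vanish, so $\|N_J\|_C\le C\sqrt{(\log n)/k}\,(\|N_J\|_C+\|N\|_R)$. The coefficient is at most $1/2$, and therefore
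\begin{equation}\label{eq:few}
\|N_J\|_C\le C\sqrt{(\log n)/k}\,\|N\|_R .
\end{equation}

Now fix a nonzero $N\in\ker\A$. Decompose it as in \eqref{eq:shell}, with row groups $I_0,I_1,\dots$, and put $\beta=\|N\|_R/\sqrt t$. Let $J=\{j:\xi_{j,I_0}>1/4\}$. By \eqref{eq:xi}, $|J|\le1280\log n$. For $j\notin J$, the equation $G_j\col Nj=0$ implies
\[
\tfrac12\|\col Nj^0\|\le\sum_{p\ge1}\big(\tfrac54+\xi_{j,I_p}\big)\|\col Nj^p\| .
\]
Hence $\|\col Nj\|\le a_j+b_j$, where
\[
a_j=4\sum_{p\ge1}\|\col Nj^p\|,\qquad b_j=2\sum_{p\ge1}\xi_{j,I_p}\|\col Nj^p\| .
\]
By \eqref{eq:shell}, $(\sum_ja_j^2)^{1/2}\le4\beta$. By Cauchy--Schwarz, \eqref{eq:xi} and \eqref{eq:shell}, $\sum_jb_j\le C\sqrt{\log n}\,\beta$.

Split each column outside $J$ into two multiples of itself, of lengths at most $a_j$ and $b_j$. Put the first parts in a matrix $N'$. Put the second parts, and the columns in $J$, in a matrix $N''$. Then $N=N'+N''$, and \eqref{eq:few} gives
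\[
\|N'\|_F\le4\beta,\qquad \|N''\|_*\le\|N''\|_C\le C\sqrt{\log n}\,\beta .
\]
The sum of the $r$ largest singular values is a norm. So, using \eqref{eq:rowN},
\[
\|N_{(r)}\|_*\le\sqrt r\,\|N'\|_F+\|N''\|_*\le C\,\frac{\sqrt{n(r+\log n)}}k\,\|N\|_* .
\]
This proves \eqref{eq:nsp} when the constant in the hypothesis is large enough.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:frob}]
Let $q=\lfloor\kappa^2\rfloor+1$, and take a nonzero $N\in\ker\A$. Split its singular value decomposition into the leading term $N_0$ and successive groups $N_1,N_2,\dots$ of $q$ terms. Since $\A(N_0+N_1)=-\sum_{p\ge2}\A(N_p)$,
\[
\|N_0\|_*\le\|N_0+N_1\|_F\le\kappa\sum_{p\ge2}\|N_p\|_F\le\frac\kappa{\sqrt q}\,\|N-N_0\|_* .
\]
As $\kappa<\sqrt q$, condition \eqref{eq:nsp} holds with $r=1$. Theorem \ref{thm:nuclear}(a) now gives the result.
\end{proof}

\end{document}
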